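\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}

\title{A short proof of the agreement extremes\\ for a $2\times2$ table with given marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Chac\'on determined the $2\times2$ tables with given marginals for which two clusterings agree most and least. A simpler proof of his theorem, including all the ties, is given here. The maximum is found by inspection, because one table is optimal for each of the two columns separately. The minimum follows from the least squares property of the mean of four numbers.
\end{abstract}

\section{Introduction}

A common way to compare two clusterings of a data set is to count the pairs of observations that they treat alike. The Rand, Jaccard and Fowlkes-Mallows indices are all built in this way. The cluster sizes restrict the values that such an index can take, and this led \cite{HA85} to ask for its largest value when those sizes are given.

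The question amounts to maximizing the sum of the squared entries of a contingency table with fixed marginals. Algorithms for this task were developed by \cite{LP88}, \cite{M92}, \cite{BS08} and \cite{SHB15}. The general problem is NP-hard \citep{KSS15}, and an approximation scheme for the least number of discordant pairs was recently obtained by \cite{LWTW26}.

For two clusters in each clustering, \cite{Ch21} found both the maximum and the minimum explicitly. His proof, the only one of the full result that we know of, expands the sum of squares as a polynomial in one entry of the table and computes the vertex of this parabola. It then treats both extremes in each of two regimes, according to the position of the vertex. In one of the regimes, the maximum requires a further comparison between the vertex and the midpoint of the feasible range.

Here the sum of squares is left unexpanded. The maximum is read off the table one column at a time, with no vertex, regimes or midpoint, and the minimum is recognized as a least squares problem. The only tool is the textbook decomposition of a sum of squares about the mean. The principle that unequal parts have a larger sum of squares is of course classical. It underlies the majorization ordering of tables in \cite{J85} and is used for a related problem in \citet[Lemma 1]{CR23}. The argument closest to ours for the maximum is the exchange lemma of \citet[Lemma 3.3]{LWTW26}, which they trace to \cite{LP88}. It evaluates the effect of a transfer among four cells, a computation that is not needed below.

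Section \ref{sec:2} contains the theorem and its proof. Section \ref{sec:3} illustrates the two arguments, and Section \ref{sec:4} shows what goes wrong for larger tables.

\section{Problem statement and solution}\label{sec:2}

Let $\mathscr C=\{C_1,C_2\}$ and $\mathscr D=\{D_1,D_2\}$ be partitions of $n$ observations into non-empty clusters. Write $n_{ij}=|C_i\cap D_j|$ and $Q=\sum_{i,j}n_{ij}^2$. The number of pairs placed together by both clusterings is $(Q-n)/2$, and for fixed cluster sizes the indices named above increase with this number. So it is enough to study $Q$.

Put $x=|C_1|$, $y=|D_1|$ and $k=n_{11}$. As in \cite{Ch21}, name the clusters and the clusterings so that $n/2\leq x\leq y<n$. The contingency table is
\begin{center}
\begin{tabular}{c|c|c||c}
&$D_1$&$D_2$&Total\\\hline
$C_1$&$k$&$x-k$&$x$\\\hline
$C_2$&$y-k$&$k-(x+y-n)$&$n-x$\\\hline\hline
Total&$y$&$n-y$&$n$
\end{tabular}
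\end{center}
An integer $k$ is feasible if these entries are non-negative, that is, if
\begin{equation}\label{eq:range}
x+y-n\leq k\leq x,
\end{equation}
and the function to be optimized is
\begin{equation}\label{eq:Q}
Q(k)=k^2+(k-x)^2+(k-y)^2+\big(k-(x+y-n)\big)^2.
\end{equation}

Recall that, if $z_1,\dots,z_m$ have mean $\bar z$, then for every real $t$
\begin{equation}\label{eq:mean}
\sum_{i=1}^m(t-z_i)^2=\sum_{i=1}^m(\bar z-z_i)^2+m(t-\bar z)^2,
\end{equation}
because the deviations from the mean add up to zero. In particular, taking $m=2$ and $t=0$, the sum of the squares of two numbers with a given total increases strictly with the larger of the two.

\begin{theorem}[\citealp{Ch21}]\label{thm}
Let $n/2\leq x\leq y<n$ and $v=(2x+2y-n)/4$. The maximizers and minimizers of $Q(k)$ over the integers in (\ref{eq:range}) are exactly the following.
\begin{itemize}
\item[a)] The maximizer is $k=x$ when $x>n/2$. When $x=n/2$ there are two, $k=x$ and $k=x+y-n$.
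\item[b)] The minimizer is $k=x+y-n$ when $x+y>3n/2$. When $x+y\leq3n/2$ it is $k=\lfloor v+1/2\rfloor$, unless $v$ has fractional part $1/2$, in which case there are two, $k=\lfloor v\rfloor$ and $k=\lceil v\rceil$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Each column has a given total, so its contribution to $Q$ increases strictly with its larger entry. That entry is at most $x$ (the larger row total) in the first column, and at most $n-y$ in the second. The table with $k=x$ reaches both bounds, so it is a maximizer, and any other maximizer must have $n_{21}=x$. This fits in the second row only if $x=n/2$, and then it gives the same table with its rows interchanged, namely $k=x+y-n$.

b) By (\ref{eq:Q}), $Q(k)$ is the sum of the squared distances from $k$ to $0$, $x$, $y$ and $x+y-n$, whose mean is $v$. By (\ref{eq:mean}), the minimizers are the feasible integers nearest to $v$. If $x+y>3n/2$, which is to say $v<x+y-n$, the nearest one is $x+y-n$. Otherwise $v$ lies in (\ref{eq:range}), since $2y-n<n\leq2x$ gives $v<x$, and so the integer or integers nearest to $v$ are feasible.
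\end{proof}

\section{Examples}\label{sec:3}

Take $n=20$, $x=12$ and $y=14$, so that $6\leq k\leq12$. The most uneven first column that the rows allow is $(12,2)$, and the most uneven second column has entries $0$ and $6$. The four numbers in part b) are $0,12,14,6$, and their mean $8$ is feasible. Hence the tables of maximum and minimum agreement are
$$\begin{pmatrix}12&0\\2&6\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}8&4\\6&2\end{pmatrix},$$
with $Q=184$ and $Q=120$. If instead $x=16$ and $y=18$, the four numbers are $0,16,18,14$. Their mean $12$ falls below the range $14\leq k\leq16$, so the minimum is at $k=14$.

In the second matrix above, the two diagonals have the same sum. The reason is that the signed deviations of $k$ from the four numbers are $n_{11}$, $-n_{12}$, $-n_{21}$ and $n_{22}$, so that
$$(n_{11}+n_{22})-(n_{12}+n_{21})=4(k-v).$$
Thus, in all the cases of part b), agreement is least when the two diagonal sums are as nearly equal as the marginals permit. This supplies the intuitive description that was left open in \cite{Ch21}. It can also be deduced from the observation of \cite{Ch19} that the number of discordant pairs is the product of the two diagonal sums.

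The proof of part a) does not depend on the criterion being quadratic. If $\varphi$ is strictly convex, then $\varphi(p)+\varphi(T-p)$ is strictly convex in $p$ and symmetric about $T/2$, so it is strictly increasing for $p\geq T/2$. The proof therefore applies word for word to $\sum_{i,j}\varphi(n_{ij})$. For instance, $\varphi(t)=t\log t$ shows that the same tables maximize the mutual information, which recovers the binary case of the minimum entropy coupling problem studied by \cite{KSS15}.

\section{Conclusions}\label{sec:4}

Each half of Theorem \ref{thm} has a direct explanation: the two columns can be made as uneven as possible at the same time, and $v$ is the mean of the four values of $k$ at which a cell vanishes. The only step retained from the original proof is the last one, locating and rounding $v$, which the statement of part b) itself calls for.

In larger tables the columns compete for the same rows, and it may pay to give up the best choice for one of them. With row totals $(10,3,3)$ and column totals $(6,5,5)$, the table
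$$\begin{pmatrix}0&5&5\\3&0&0\\3&0&0\end{pmatrix}$$
has $Q=68$. A table that keeps the first column in a single cell must have first row $(6,p,q)$ with $p+q=4$. If $p,q\geq1$, then $Q\leq36+10+9+9=64$. Otherwise one column has a single unit left, so one of the other rows contains a $1$ and $Q\leq36+16+5+9=66$. Hence every maximizer splits the cluster of size $6$, as well as that of size $10$. This also shows that a pattern noticed in the $3\times3$ computations of \cite{Ch21}, namely that at maximum agreement the largest cluster of one of the clusterings is left unsplit, does not hold for all marginals.

\end{document}
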